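# Reversible jump, exchange moves, and the largest possible gain from continuous time MCMC

Claude

*Autonomous unpublished manuscript*

**Summary.** Continuous time birth-and-death and split-and-combine samplers can cross very unlikely states, but they recompute all death and combine rates after each jump. We bound from below the asymptotic variance per likelihood evaluation of their Rao–Blackwellised estimator. The bound holds for every target, provided that the birth, split and fixed-dimension rates depend only on the dimension and that the fixed-dimension kernel is reversible and positive. Up to an additive term unrelated to mixing speed, continuous time gains at most a factor 2 over reversible jump with one extra move: a birth or split followed at once by a death or combine. With many death and combine moves the factor tends to $1+p$, where $p$ is the share of work due to dimension-changing jumps. If the fixed-dimension moves also mix well, the extra move is unnecessary and the factor tends to $1-p/2$. Finite examples show that both constants are optimal against reversible samplers that make one evaluation per iteration, propose knowing only the current likelihood value, and use moderate weights depending only on the dimension. On finite spaces we also show that Markov death rates computed from subconfigurations, and valid for all targets, must satisfy local balance.

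*Keywords:* Asymptotic variance; Birth-and-death process; Dirichlet form; Rao–Blackwellisation; Reversible jump

## 1. Introduction

Posterior distributions of variable dimension are usually simulated by reversible jump MCMC (Green, 1995; Richardson and Green, 1997). Stephens (2000), building on Preston (1976), used instead a continuous time process in which components are born at a fixed rate and the likelihood acts through the death rates. The relative merits of the two approaches have long been debated (Geyer and Møller, 1994; Clifford and Nicholls, 1994).

Cappé, Robert and Rydén (2003), henceforth CRR, added split-and-combine moves to the continuous time sampler and proved that the birth-and-death process is a weak limit of accelerated reversible jump chains. In their experiments continuous time gave similar accuracy at a higher cost. They nonetheless identified two possible advantages: holding times can be replaced by their expectations, and unlikely states can act as a "springboard" between modes. Neither the limit theorem nor the experiments say how much these advantages can be worth.

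In this paper we determine their largest value, counting cost in likelihood evaluations. Under the assumptions of Section 2, one additional Metropolis–Hastings move reproduces the springboard effect to within a factor 2. Since that move preserves the dimension, good fixed-dimension moves can replace it. Reversible jump then matches or beats continuous time, up to explicit correction terms.

The closest result we know is that of Pozza and Zanella (2024): a reversible chain using $K$ proposals per iteration is dominated, in the sense of Peskun (1973), by $K$ times a single-proposal chain. No such ordering is available here. Death rates can be arbitrarily large, so the continuous time flux into a state is not bounded by any universal multiple of its probability. Zanella and Roberts (2019, Theorem 1) prove a comparison in the opposite direction, namely that their importance-weighted Gibbs sampler is never much worse than the ordinary one. Their Proposition 5 identifies its bivariate version with an accept–reject chain, which anticipates our reading of the springboard as a composite move.

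The extra move is not new in itself; see Huber (2012) for swaps in birth-and-death chains. Our proof borrows the star–mesh transformation of electrical networks (Lyons and Peres, 2016) and the extension of test functions by local averaging used in comparisons of Markov chains (Smith, 2015).

Section 2 describes the samplers and the measure of efficiency. Section 3 states the lower bounds, and Section 4 examines whether they can be improved or evaded. Section 5 is a discussion, and the proofs are in the appendices.

## 2. Continuous time and reversible jump samplers

### 2.1. The continuous time sampler

Let $\pi$ be a posterior distribution, with likelihood $L$, on $\Theta=\bigcup_k\Theta^{(k)}$. We call $\Theta^{(k)}$ *level* $k$. Births and splits are *upward* moves, and deaths and combines are *downward* moves. A sequence such as $\beta_k$ is also regarded as a function $\beta$ on $\Theta$, and $\pi(f)=\int f\,d\pi$. We make the following assumptions.

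**(A0)** At level $k$, upward moves occur at rate $\beta_k$ and fixed-$k$ moves at rate $\gamma_k$, with $\beta_k+\gamma_k>0$.

**(A1)** A state $y$ of level $k$ has $K_k<\infty$ downward moves, leading to states $D_1y,\dots,D_{K_k}y$ of level $k-1$, and $K_k$ is non-decreasing in $k$. An upward move from $x$ draws from a kernel $B(x;\cdot)$ a pair $(y,i)$ with $D_iy=x$. The downward rates $\delta_i(y)$ satisfy local balance: for all measurable $\varphi\ge0$,
$$
\int\pi(dx)\,\beta(x)\int B\{x;d(y,i)\}\,\varphi(y,i)=\int\pi(dy)\sum_i\delta_i(y)\,\varphi(y,i).\tag{1}
$$

**(A2)** Fixed-$k$ moves use a level-preserving, $\pi$-reversible kernel $F$ which is positive, that is, $\pi(f\,Ff)\ge0$ for all $f\in L^2(\pi)$.

**(A3)** With $\delta=\sum_i\delta_i$ and $\lambda=\beta+\gamma+\delta$, the quantity $C=\pi(\lambda K)+\pi(\gamma)$ is finite.

For mixtures with $k\ge2$, $K_k=k$ with deaths only and $K_k=k(k+1)/2$ with combines as well. As usual, $\delta_i(y)$ is $L(D_iy)/L(y)$ times a factor free of the likelihood. Assumption (A2) covers Gibbs updates, Gaussian random walk Metropolis updates (Baxendale, 2005), and mixtures of these. It excludes systematic sweeps, so each update should have its own Poisson clock, an option described in Section 2.4 of CRR. A top level with $\beta_k=\gamma_k=0$ can be accommodated by giving it void fixed-$k$ moves.

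After each jump all $K$ downward rates are recomputed, and a fixed-$k$ move needs one further evaluation. Thus $C$ is the mean number of likelihood evaluations per unit time. We write
$$
p=\pi\{(\beta+\delta)K\}/C,\qquad \bar K=C/\pi(\lambda)
$$
for the share of this work due to dimension-changing jumps and for the mean cost of a jump.

### 2.2. Reversible jump with exchange moves

Fix $a>0$ and sequences $d_k>0$ and $c_k\ge0$. At a state $x$ of level $k$, choose one of the following moves with probability proportional to its stated weight.

(a) *Up*, with weight $a\beta_k$. Draw $(y,i)$ from $B(x;\cdot)$ and accept $y$ with probability $\min[1,d_{k+1}/\{a\delta_i(y)\}]$.

(b) *Down*, with weight $d_kK_k$. Draw $i$ uniformly and accept $D_ix$ with probability $\min\{1,a\delta_i(x)/d_k\}$.

(c) *Fixed-$k$*, with weight $c_k$. Apply $F$.

(d) *Exchange*, which is optional, with weight $a\beta_k(K_{k+1}-1)$. Draw $(y,i)$ from $B(x;\cdot)$, draw $j\ne i$ uniformly, and accept $D_jy$ with probability $\min\{1,\delta_j(y)/\delta_i(y)\}$.

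Each iteration needs one new evaluation, because $L(y)$ cancels in (d). Let $\Lambda_k$ be the sum of the weights. By (1), the chain is reversible for the distribution proportional to $\Lambda\pi$. It is therefore an ordinary reversible jump sampler under a modified prior on $k$, and the known weights $1/\Lambda_k$ undo the modification.

The $N$th chain in Theorem 1 of CRR corresponds, to first order, to $a=1$ and $d=N/K$ without exchange moves, and their limit is $d\to\infty$. Here $d$ will be chosen from the rates $\beta$ and $\gamma$ and will not grow with the death rates.

### 2.3. Variance per likelihood evaluation

Both samplers have the following form. There is a kernel $Q$ of total mass $\Lambda(x)$, self-transitions included, such that $\pi(dx)Q(x,dy)$ is finite and symmetric. One simulates the chain with kernel $Q/\Lambda$ and estimates $\pi(g)$ by
$$
\sum_n g(X_n)/\Lambda(X_n)\Big/\sum_n1/\Lambda(X_n).
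$$
For $\Lambda=\lambda$ this is the Rao–Blackwellised estimator of CRR (Section 2.5). From now on $\pi(g)=0$. Put
$$
\mathcal E(f)=\frac12\iint\pi(dx)Q(x,dy)\{f(y)-f(x)\}^2,\qquad H(g)=\sup_{f\text{ bounded}}\frac{\pi(gf)^2}{\mathcal E(f)},
$$
with $0/0=0$.

For a stationary reversible chain, a centred square integrable function with spectral measure $\mu$ has asymptotic variance $\int(1+t)/(1-t)\,\mu(dt)$ (Kipnis and Varadhan, 1986). Apply this to the linearised estimator, that is, to the function $\pi(\Lambda)g/\Lambda$, and write $(1+t)/(1-t)=2/(1-t)-1$. The variance per step is $\pi(\Lambda)\{2H(g)-\pi(g^2/\Lambda)\}$. Multiplying by the mean cost of a step gives
$$
W_{\rm CT}=C\{2H_{\rm CT}(g)-\pi(g^2/\lambda)\},\qquad W_{\rm RJ}=\pi(\Lambda)\{2H_{\rm RJ}(g)-\pi(g^2/\Lambda)\}.\tag{2}
$$
A run using $m$ evaluations thus has asymptotic variance $W/m$.

We also need
$$
W_0=C\,\pi\{g^2/(\beta+\gamma)\}.
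$$
If $\beta+\gamma$ is constant, then $W_0\le2\bar K\pi(g^2)$, since $\pi(\delta)=\pi(\beta)$. In that case $W_0/W_{\rm CT}\le2/\tau$, where $\tau=W_{\rm CT}/\{\bar K\pi(g^2)\}$ is the integrated autocorrelation time in jumps.

## 3. Lower bounds for continuous time samplers

### 3.1. Arbitrary targets

Suppose that an upward move lands on a state $y$ with very large downward rates. The process almost certainly moves down again before anything else happens, so the visit amounts to an exchange. A second upward move from $y$ is possible, but it carries a flux of only $\beta\pi(dy)$, which the moves of Section 2.2 can match. This suggests that springboards cannot usefully be stacked. The following result makes the idea exact.

**Theorem 1.** *Assume (A0)–(A3). For $\varepsilon>0$, consider the sampler of Section 2.2 with exchange moves and*
$$
a=2,\qquad d=2\beta+(1+\varepsilon)\gamma,\qquad c=(1+1/\varepsilon)\gamma .
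$$
*Every centred $g$ with $W_0<\infty$ satisfies*
$$
\sqrt{W_{\rm CT}}\ \ge\ \sqrt{W_{\rm RJ}/G}-3\sqrt{W_0},\tag{3}
$$
*where $G=2$ if $\varepsilon=1$. If $\kappa=\pi(\gamma K)/\pi(\gamma)$ is defined and positive, the choice $\varepsilon=\kappa^{-1/2}$ gives*
$$
G=1+p+2(1-p)\frac{\sqrt\kappa}{1+\kappa}.
$$

The sampler with $\varepsilon=1$ needs no tuning, and the bound involves neither the sample size nor the quality of the birth and split proposals.

Some additive term is unavoidable. On a finite space where every jump changes the level, $g=(-1)^k\lambda$ has $W_{\rm CT}=0$, because the summands $g/\lambda$ alternate in sign. An aperiodic irreducible chain has $W_{\rm RJ}>0$ for this $g$.

### 3.2. Targets with good fixed-$k$ moves

An exchange does not change the level, so its work can be done by $F$. Suppose that $F$ has spectral gap at least $\rho_k\in(0,1]$ on level $k$, and put
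$$
r=\pi(\beta+\gamma+\beta/\rho)/C .
$$
When $\rho$ is constant, $r\le1/(\rho\bar K)$.

**Theorem 2.** *Assume (A0)–(A3) and $r<\infty$. Let $\varepsilon=\{r/(1-p/2)\}^{1/2}$ and consider the sampler of Section 2.2 without exchange moves, with*
$$
a=1+1/\varepsilon,\qquad d=(1+\varepsilon)(\beta+\gamma),\qquad c=a(\gamma+\beta/\rho).
$$
*Then (3) holds for every centred $g$ with $W_0<\infty$, with*
$$
G=\big(\sqrt{1-p/2}+\sqrt r\,\big)^2 .
$$

Hence $G<1$ when $p>0$ and $r$ is small enough. In this regime, and when $W_0/W_{\rm CT}$ is small, plain reversible jump is strictly more efficient than continuous time, however badly the chains move between models.

## 4. Can the bounds be improved or evaded?

### 4.1. A family of extremal examples

Fix $\beta>0$ and $\gamma\ge0$, and put $p_0=2\beta/(2\beta+\gamma)$. Let $k$ now be a large integer, $n=k^3$ and $R=k^{1/3}$. The space $\Theta$ consists of the subsets of $\{1,\dots,n\}$ with at most $k+1$ elements, with the uniform prior, and the level of a set is its size. A birth adds a uniformly chosen absent element and a death removes an element, so $K_j=j$. The upward and fixed-level rates are $(\beta,\gamma)$, except on the top level, where they are $(0,\beta+\gamma)$.

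A member of our family is specified by a $k$-set $y$, distinct elements $u,v\in y$, and a $k$-set $w$ disjoint from $y$. Put
$$
x_0=y\setminus\{u\},\qquad A=\{(y\setminus\{v\})\cup\{z\}:z\notin y\}.
$$
The likelihood is
$$
L(y)=1,\quad L(x_0)=(n-k+1)R,\quad L=R^2\text{ on }A,\quad L(w)=n,\quad L=4^{-n}\text{ elsewhere}.
$$

The light state $y$ is a bridge. One exit is the death of $u$, and another is any birth followed by the death of $v$. The continuous time sampler sees both $u$ and $v$ through its rates. A sampler with one evaluation per iteration must search for each and divide its effort between the two searches.

We allow the competitor any proposals, including long composite ones. Call a sampler of the form in Section 2.3 *blind* if it meets the following conditions.

(i) Its total mass $\Lambda_j$ depends only on the level, and $\max_j\Lambda_j\le k^2\min_j\Lambda_j$.

(ii) At a state $x$ of level $j$, it applies $F$ with probability $1-s_j$. Otherwise it proposes a point from a distribution $q\{x,L(x);\cdot\}$, and accepts or rejects it by any rule that preserves the symmetry of $\pi(dx)Q(x,dy)$.

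(iii) The quantities $\Lambda$, $s$ and $q$ are the same for all members of the family.

Each iteration is charged one evaluation, and $W$ denotes the resulting value of $W_{\rm RJ}$ in (2). The kernel $F$ is supplied to both samplers as a black box. For large $k$, the samplers of Theorems 1 and 2 are blind in the examples below. Let $\Pi$ be the kernel that draws exactly from $\pi$ conditioned on the current level.

**Theorem 3.** *As $k\to\infty$, $p\to p_0$ and $\kappa\to\infty$. In each of the following cases, every blind sampler admits a member of the family and a centred $g$ for which $W_0=o(W)$ and the stated inequality holds. The error terms are uniform over samplers.*

*(a) If $F$ is the Gibbs update on the pair $\{y,w\}$ and the identity elsewhere, then*
$$
W\ge\{1+p_0-o(1)\}\,W_{\rm CT}.
$$

*(b) If $F=\Pi$, so that $r\to0$, then*
$$
W\ge\{1-p_0/2-o(1)\}\,W_{\rm CT}.
$$

*(c) Fix $r_0>0$ and let $F=(1-\rho)I+\rho\Pi$ with $\rho=p_0/(2r_0k)$, so that $r\to r_0$. If the sampler proposes only single births and deaths, then*
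$$
W\ge\big\{(\sqrt{p_0/2}+\sqrt{r_0}\,)^2-o(1)\big\}\,W_{\rm CT}.
$$

Parts (a) and (b) show that the limiting constants $1+p$ and $1-p/2$ cannot be lowered by any blind sampler. Taking $\gamma=0$ in (a) shows that the universal factor 2 is sharp. Part (c) shows that exchange moves cannot simply be omitted from Theorem 1, since $r_0$ is arbitrary. For $\gamma=0$ it matches Theorem 2 at every value of $r_0$.

### 4.2. Death rates without local balance

CRR point out that local balance is sufficient but not necessary for invariance. One might therefore hope to escape (3) through non-reversible death rates. For births and deaths on a finite space, no general-purpose rule based on subconfigurations can do so.

Let $\Theta$ consist of the subsets of a finite set having at most $M$ elements, and fix birth rates $b(x,y)\ge0$ for $y=x\cup\{z\}$. A *local death rule* assigns to every positive function $\ell$ on $\Theta$ finite rates $\delta_\ell(y,x)\ge0$ for $x=y\setminus\{z\}$. These rates may depend on $\ell$ only through its values on subsets of $y$.

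**Proposition 1.** *Suppose that a local death rule makes $\ell$ invariant for the birth-and-death process, for every positive $\ell$. Then $\ell(y)\delta_\ell(y,x)=\ell(x)b(x,y)$ for all $\ell$, $x$ and $y$.*

Fixed-$k$ moves that preserve $\ell$ do not affect this conclusion, since they drop out of the balance equations.

## 5. Discussion

The bounds give a precise form to the experimental conclusion of CRR. They already include Rao–Blackwellisation, which subtracts at most $W_0$ in (2). They also show that the springboard effect can, up to a constant and the additive term, be supplied by moves within a model.

The constants depend on how cost is counted. If storage or parallel computation lowers the cost per unit time from $C$ to $C'$, then (3) remains valid with $G$ replaced by $GC/C'$, once $W_{\rm CT}$ and $W_0$ are computed with $C'$. This gives the speed-up in computing rates that continuous time needs in order to gain by a prescribed factor.

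The results concern stationary variances and say nothing about burn-in. They do not cover likelihood-dependent birth rates, non-reversible fixed-$k$ sweeps, or samplers with memory. The extremal examples are constructed posteriors on subsets, and we do not claim that mixture posteriors attain the constants.

## A. Proof of Theorems 1 and 2

For bounded $f$, write $f_i(y)=f(D_iy)$. For a function $h\ge0$ of the level, put $\mathcal F_h(f)=\pi\{hf(f-Ff)\}$. By (A2), $\mathcal F_h$ is a non-negative quadratic form and $\mathcal F_h(f)\le\pi(hf^2)$. Define
$$
T(f)=\pi\Big\{\sum_i\min(a\delta_i,d)(f-f_i)^2\Big\},\qquad X(f)=\pi\Big\{\sum_{i<j}\min(\delta_i,\delta_j)(f_i-f_j)^2\Big\}.
$$
By (1), the two Dirichlet forms are
$$
\mathcal E_{\rm CT}(f)=\pi\Big\{\sum_i\delta_i(f-f_i)^2\Big\}+\mathcal F_\gamma(f),\qquad \mathcal E_{\rm RJ}(f)=T(f)+\mathcal F_c(f)+aX(f),
$$
where the term $aX(f)$ is present only with exchange moves.

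Let $m_f=\sum_i\delta_if_i/\delta$ where $\delta>0$, and $m_f=0$ elsewhere. Put
$$
V(f)=\pi\Big\{\sum_i\delta_i(f_i-m_f)^2\Big\}.
$$
Both theorems rest on the following lemma.

**Lemma 1.** *Let $a>1$, $\varepsilon>0$ and $d=a\beta/(a-1)+(1+\varepsilon)\gamma$. For every bounded $f$ there is a bounded $\tilde f$ such that*
$$
\pi\{d(\tilde f-f)^2\}\le T(f),\qquad \mathcal E_{\rm CT}(\tilde f)\le T(f)+aV(f)+(1+1/\varepsilon)\mathcal F_\gamma(f).
$$

*Proof.* Let $S=\{a\delta>d\}$. Define $\tilde f=m_f$ on $S$ and $\tilde f=f$ off $S$, and put $e=\tilde f-f$. Split $T(f)=T_S+T_{S^c}$ according to the domain of integration.

On $S$ we have $d\delta_i/\delta\le\min(a\delta_i,d)$. Jensen's inequality therefore gives
$$
\pi(de^2)\le\pi\Big\{1_S\sum_i\frac{d\delta_i}{\delta}(f-f_i)^2\Big\}\le T_S ,\tag{4}
$$
which proves the first claim.

Off $S$ we have $\min(a\delta_i,d)=a\delta_i$. Treating $S$ and its complement separately,
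$$
\pi\Big\{\sum_i\delta_i(\tilde f-f_i)^2\Big\}\le V(f)+T_{S^c}/a .
$$
Next, $\tilde f-\tilde f_i=(\tilde f-f_i)-e_i$, and (1) gives $\pi(\sum_i\delta_ie_i^2)=\pi(\beta e^2)$. Using $(s-t)^2\le as^2+at^2/(a-1)$, we obtain
$$
\pi\Big\{\sum_i\delta_i(\tilde f-\tilde f_i)^2\Big\}\le aV(f)+T_{S^c}+\frac a{a-1}\pi(\beta e^2).
$$
In the same way,
$$
\mathcal F_\gamma(\tilde f)\le(1+1/\varepsilon)\mathcal F_\gamma(f)+(1+\varepsilon)\pi(\gamma e^2).
$$
Add the last two inequalities. The terms in $e$ sum to $\pi(de^2)$, which is at most $T_S$ by (4). □

*Proof of Theorems 1 and 2.* In both theorems $d$ has the form required by Lemma 1, and $d\ge\beta+\gamma$. We first check that
$$
\mathcal E_{\rm CT}(\tilde f)\le\mathcal E_{\rm RJ}(f).\tag{5}
$$

For Theorem 1, note that where $\delta>0$,
$$
\sum_i\delta_i(f_i-m_f)^2=\sum_{i<j}\frac{\delta_i\delta_j}{\delta}(f_i-f_j)^2 .
$$
Since $\delta_i\delta_j/\delta\le\min(\delta_i,\delta_j)$, we have $V\le X$, and (5) follows from the lemma.

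For Theorem 2, let $\bar f$ be the conditional mean of $f$ given the level. The value $\bar f(D_iy)$ does not depend on $i$, and $m_f$ minimises the weighted sum of squares. Hence (1) and the spectral gap assumption give
$$
V(f)\le\pi\Big\{\sum_i\delta_i(f_i-\bar f_i)^2\Big\}=\pi\{\beta(f-\bar f)^2\}\le\mathcal F_{\beta/\rho}(f).
$$
As $a=1+1/\varepsilon$ and $c=a(\gamma+\beta/\rho)$, (5) follows again.

We may assume $H_{\rm CT}(g)<\infty$, since (3) is trivial otherwise. By (5), the first claim of the lemma and the Cauchy–Schwarz inequality,
$$
|\pi(gf)|\le|\pi(g\tilde f)|+|\pi(ge)|\le\Big\{\sqrt{H_{\rm CT}(g)}+\sqrt{\pi(g^2/d)}\Big\}\sqrt{\mathcal E_{\rm RJ}(f)} .
$$
Thus $\sqrt{H_{\rm RJ}}\le\sqrt{H_{\rm CT}}+\sqrt{W_0/C}$. Since $\lambda\ge\beta+\gamma$, (2) gives $2CH_{\rm CT}\le W_{\rm CT}+W_0$. Provided that $\pi(\Lambda)\le GC$, we conclude that
$$
\sqrt{W_{\rm RJ}/G}\le\sqrt{2CH_{\rm RJ}}\le\sqrt{W_{\rm CT}+W_0}+\sqrt{2W_0},
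$$
which implies (3).

It remains to bound $\pi(\Lambda)$. By (1),
$$
\sum_k\pi(\Theta^{(k)})\beta_kK_{k+1}=\pi(\delta K).
$$
In Theorem 1, therefore,
$$
\pi(\Lambda)=2\pi\{(\beta+\delta)K\}+(1+\varepsilon)\pi(\gamma K)+(1+1/\varepsilon)\pi(\gamma).
$$
This equals $2C$ for $\varepsilon=1$. For $\varepsilon=\kappa^{-1/2}$ it equals $2pC+(1-p)C\{1+2\sqrt\kappa/(1+\kappa)\}$, as claimed.

In Theorem 2, monotonicity of $K$ gives $\pi(\beta K)\le\pi(\delta K)$, so $\pi\{(\beta+\gamma)K\}\le(1-p/2)C$. Hence
$$
\pi(\Lambda)/C\le(1+\varepsilon)(1-p/2)+(1+1/\varepsilon)r=\big(\sqrt{1-p/2}+\sqrt r\,\big)^2. \qquad\square
$$

## B. Proof of Theorem 3

Let $Z=\sum_xL(x)$, so that $Z\sim nR^2$. Call the states outside $\{y,x_0,w\}\cup A$ the *background*. Their total $L$-mass is at most $2^{-n}$. The level probabilities are the same for all members of the family, and level $k$ has probability tending to 1. It follows that
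$$
C\sim(2\beta+\gamma)k,\qquad p\to p_0,\qquad \kappa\sim k,
$$
and that $r$ has the stated limits. All three kernels $F$ satisfy (A2).

In this appendix $\mathcal E$ and $H$ are computed with the measure $L$ in place of $\pi$, which multiplies both by $Z$. We write $L(f)=\sum_xL(x)f(x)$. Each function $g$ below is supported on $\{x_0,w\}\cup A$, is constant on $A$, and has $L$-integrals of order at most 1 over each of these three sets. Hence $L(g^2)=O(1/n)$ and $ZW_0=o(1)$.

Rescale the blind sampler so that $\pi(\Lambda)=1$. Then $\Lambda_k\le1+o(1)$ and $k^{-2}\le\Lambda_j\le k^2$ for all $j$. By (2),
$$
ZW=2H(g)-o(1),\qquad ZW_{\rm CT}\le2(2\beta+\gamma)k\,H_{\rm CT}(g)\{1+o(1)\}.\tag{6}
$$

*The continuous time sampler.* The edge from $x_0$ to $y$ has flux $\beta R$. For each $z\notin y$, the path from $y$ through $y\cup\{z\}$ to $(y\setminus\{v\})\cup\{z\}$ has edges of flux $\beta/(n-k)$ and $\beta R^2/(n-k)$. These paths share no edges. Let $f_A$ be the average of $f$ over $A$. Applying the Cauchy–Schwarz inequality along each path and then averaging over $z$ gives
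$$
\mathcal E_{\rm CT}(f)\ge\beta R\{f(y)-f(x_0)\}^2+\frac{\beta}{1+R^{-2}}\{f_A-f(y)\}^2+Z\mathcal F_\gamma(f).\tag{7}
$$

*The blind sampler.* Let $\Phi(E,E')$ be the $L$-flux from $E$ to a disjoint set $E'$ due to accepted proposals. It is symmetric, because both the total flux and the part due to $F$ are symmetric. Choose the member of the family uniformly at random, and let $\mathbb E$ denote the average over this choice.

Given $y$, any fixed state belongs to $\{x_0\}\cup A$ with probability at most $1/k$. Hence
$$
\mathbb E\,\Phi(y,\{x_0\}\cup A)\le\Lambda_ks_k/k.\tag{8}
$$

Given a uniformly chosen $x\in A$, symmetry shows that $x_0$ is uniform among the $\binom k2(n-k)$ sets with $k-2$ elements in $x$ and one outside. Hence
$$
\mathbb E\,\Phi(A,x_0)\le\Lambda_kR^2\Big/\binom k2=o(1/k).\tag{9}
$$

A state in $\{x_0\}\cup A$ has at most $k$ elements and shares $k-1$ of them with $y$. Given $w$, a fixed state has this property with probability at most $kn/\binom{n-k}k$. Hence
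$$
\mathbb E\,\Phi(w,\{x_0\}\cup A)\le\Lambda_kkn^2\Big/\binom{n-k}k=o(1/k).\tag{10}
$$

Finally, the total flux out of background states, including that due to $F$, is at most $k^22^{-n}$. It is negligible for all the test functions below.

*Part (a).* Let the $L$-integrals of $g$ over $\{x_0\}$, $A$ and $\{w\}$ be $-(2\beta+\gamma)$, $2\beta$ and $\gamma$, respectively. Then $g$ is centred, and
$$
L(gf)=(2\beta+\gamma)\{f(y)-f(x_0)\}+2\beta\{f_A-f(y)\}+\gamma\{f(w)-f(y)\}.
$$
The last term of (7) is $\gamma n(n+1)^{-1}\{f(w)-f(y)\}^2$. The Cauchy–Schwarz inequality therefore gives $H_{\rm CT}(g)\le4\beta+\gamma+o(1)$.

For the blind sampler take $f=1_A-1_{\{x_0\}}$, so that $L(gf)=4\beta+\gamma$. The kernel $F$ contributes nothing to $\mathcal E(f)$, and (8)–(10) give $\mathbb E\,\mathcal E(f)\le\{1+o(1)\}/k$. Some member of the family satisfies this bound, and for that member
$$
H(g)\ge k(4\beta+\gamma)^2\{1-o(1)\}.
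$$
The claim follows from (6), since $(4\beta+\gamma)/(2\beta+\gamma)=1+p_0$.

*Part (b).* Let the three integrals of $g$ be $-1$, $1$ and $0$, so that $L(gf)=f_A-f(x_0)$. The set $A$ carries a fraction $1-o(1)$ of level $k$. By Jensen's inequality, the last term of (7) is therefore at least $\gamma\{1-o(1)\}\{f_A-f(y)\}^2$. Hence $H_{\rm CT}(g)\le1/(\beta+\gamma)+o(1)$.

Take $f=-1_{\{x_0\}}$, so that $L(gf)=1$. The kernel $F$ connects $x_0$ only to the background, so (8)–(10) again give $\mathbb E\,\mathcal E(f)\le\{1+o(1)\}/k$. For some member of the family, $H(g)\ge k\{1-o(1)\}$. Now use (6) and the identity $(\beta+\gamma)/(2\beta+\gamma)=1-p_0/2$.

*Part (c).* Use the same $g$ as in (b). By (7), $H_{\rm CT}(g)\le1/\beta+o(1)$. Take
$$
f=\rho^{-1/2}\,1_{A\cup\{w\}}-k^{1/2}\,1_{\{x_0\}},\qquad\text{so that}\qquad L(gf)=\rho^{-1/2}+k^{1/2}.
$$
Outside the background, the only birth-and-death edge joins $x_0$ and $y$. The only other transitions that change $f$ are the moves of $F$ between $y$ and $A\cup\{w\}$, whose flux is at most $\Lambda_k(1-s_k)\rho$. By (8),
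$$
\mathbb E\,\mathcal E(f)\le\Lambda_k\{s_k+(1-s_k)\}+o(1)\le1+o(1).
$$
For some member of the family, therefore,
$$
H(g)\ge k\big(1+\sqrt{2r_0/p_0}\,\big)^2\{1-o(1)\}.
$$
The claim follows from (6), since $\beta/(2\beta+\gamma)=p_0/2$.

In all three parts $ZW\to\infty$, so $W_0=o(W)$. □

## C. Proof of Proposition 1

Write $x\prec y$ if $y$ is $x$ with one element added. The net downward flux
$$
\Delta(x,y)=\ell(y)\delta_\ell(y,x)-\ell(x)b(x,y)
$$
depends only on the values of $\ell$ on subsets of $y$, and $\Delta(x,y)\ge-\ell(x)b(x,y)$. Invariance at $x$ reads
$$
\sum_{y\succ x}\Delta(x,y)=\sum_{x'\prec x}\Delta(x',x).\tag{11}
$$

We use induction on the level. Suppose that, for every $\ell$, $\Delta$ vanishes on the edges between levels $j-1$ and $j$. This is vacuous for $j=0$. Then
$$
\sum_{y\succ x}\Delta(x,y)=0\qquad\text{whenever }|x|=j.\tag{12}
$$

Fix such an $x$ and let $y=x\cup\{z\}$. Modify $\ell$ by setting it equal to $t>0$ at $y$ and at every $x'\prec y$ other than $x$. All these sets contain $z$, and no other $y'\succ x$ does. The other terms of (12) are thus unchanged, and hence so is $\Delta(x,y)$.

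For the modified $\ell$, (11) at $y$ gives
$$
\sum_{x'\prec y}\Delta(x',y)\ge-t\sum_{y^+\succ y}b(y,y^+).
$$
For each $x'\prec y$ other than $x$, (12) at $x'$ gives
$$
\Delta(x',y)\le t\sum_{y'\succ x'}b(x',y').
$$
Subtracting these terms from the sum and letting $t\to0$ shows that $\Delta(x,y)\ge0$ for the original $\ell$. This holds for every $y\succ x$, so (12) forces all these terms to vanish. □
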